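# LAYER-WISE GRADIENT COMPRESSION WITH ERROR FEEDBACK: A SHORT CONVERGENCE PROOF FOR ARBITRARY LEARNING RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error feedback lets data-parallel SGD converge under biased gradient compression. The usual proofs bound the squared feedback term at every iteration, which takes a tuned Young inequality, an induction or a geometric series, and a restriction on the learning rate. We give a simpler proof of the non-convex convergence theorem of Duric et al. (2027) for layer-wise compression. We apply the triangle inequality to the whole sequence of feedback terms in the 3-norm over time, and then apply Hölder's inequality. One argument covers both aggregation assumptions of the theorem, reduces its compression constant by a factor of at least two, and removes its condition on the learning rate. The same one-step estimate yields the companion theorem for strongly convex objectives.

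## 1 INTRODUCTION

Nodes in data-parallel training can save bandwidth by sending compressed gradients. With error feedback, each node keeps what it did not send and adds it to its next message (Seide et al., 2014; Stich et al., 2018; Karimireddy et al., 2019). Layers tolerate compression to different degrees, so a useful guarantee should charge each layer for its own compression level.

Duric et al. (2027, Theorem 4) give such a guarantee for their GenComp framework.[^1] The main work in their proof is to show that the averaged feedback term $m_t$ satisfies $\mathbb E\|m_t\|^2=O(\alpha_t^2)$ at every step, where $\alpha_t$ is the learning rate. They derive a recursion for $\mathbb E\|m_t\|^2$ separately under each of two assumptions, tuning three Young parameters in total (Lemmas B.13 and B.14). They then solve it by an induction that requires $\alpha_t$ to decay slowly (Proposition B.12).

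This work can be avoided. The theorem needs only a bound on $\sum_t\alpha_t\mathbb E\|m_t\|^2$ by a multiple of $\sum_t\alpha_t^3$. By Hölder's inequality, it suffices to compare two 3-norms. Delaying a sequence by one step does not increase its 3-norm, so this comparison takes one line and the recursion never has to be solved.

We make three contributions: **1)** We give a short, self-contained proof of the non-convex theorem, with smaller constants and for every deterministic learning rate schedule. **2)** We recover the strongly convex theorem of Duric et al. (Theorem B.7) from the same one-step estimate. **3)** We show by example that, for randomized operators, the aggregation assumptions cannot be weakened from second moments to first moments.

[^1]: Numbers of appendix results in Duric et al. (2027), and our description of their proof, refer to the conference submission of that paper.

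## 2 RELATED WORK

**Convergence of error feedback.** Stich et al. (2018) and Alistarh et al. (2018) analyze error feedback through an auxiliary sequence that takes uncompressed steps, a form of the perturbed iterate method of Mania et al. (2017). The simplest earlier non-convex proof we know is that of Karimireddy et al. (2019), for one node, one layer and a constant learning rate. It applies Young's inequality to the squared error, sums a geometric series and tunes the Young parameter. Shi et al. (2020) follow this pattern for layer-wise sparsification, under a condition on the schedule. Stich & Karimireddy (2020) bound weighted sums of errors and dispense with bounded gradients, using constant or slowly decreasing learning rates. Phuong & Phong (2021) show that a per-step error bound can fail for general schedules, and replace it with one containing nested sums of learning rates. *The auxiliary sequence and the descent step in our proof come from this literature.* Our simplification is in the control of the feedback term.

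**Unsquared recursions and sequence norms.** Moayedikia (2026) uses an unsquared error recursion for a different algorithm, compressed momentum with damped feedback, and turns it into a per-step bound under a condition on $\alpha_{t-1}/\alpha_t$. Taking a finite-horizon norm of a recursion and absorbing the contracting term is the classical small-gain argument, used in distributed optimization by Nedić et al. (2017). Here it amounts to Young's convolution inequality for a geometric kernel. We know of no earlier use of it in the 3-norm to analyze error feedback.

## 3 PROBLEM SETUP AND LAYER-WISE ERROR FEEDBACK

Write $[n]=\{1,\dots,n\}$. The coordinates of $\mathbb R^d$ are partitioned into $L$ layers, and $v^{(\ell)}$ is the part of $v$ in layer $\ell$. There are $P$ nodes. Fix $x_0\in\mathbb R^d$ and deterministic learning rates $\alpha_t>0$, and set $m_0^p=0$. At step $t$, node $p$ draws a stochastic gradient $G^p(x_t)$, and the algorithm uses a compression operator $S$ to compute

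$$g_t^p=m_t^p+\alpha_tG^p(x_t),\qquad x_{t+1}=x_t-\frac1P\sum_{p=1}^PS(g_t^p),\qquad m_{t+1}^p=g_t^p-S(g_t^p).$$

This is the iteration analyzed by Duric et al.[^2] Let $G_t$, $g_t$, $m_t$ and $s_t$ be the averages over $p$ of $G^p(x_t)$, $g_t^p$, $m_t^p$ and $S(g_t^p)$. Then

$$g_t=m_t+\alpha_tG_t,\qquad x_{t+1}=x_t-s_t,\qquad m_{t+1}=g_t-s_t.\tag{1}$$

Let $\mathcal F_t$ be the history before the gradients of step $t$ are drawn, so that $x_t$ and $m_t$ are $\mathcal F_t$-measurable. The operator $S$ uses fresh randomness at each step, which may be shared between nodes.

[^2]: The display in Appendix B.1 of the submission has an extra $m_t^p$ in the last update. This is a misprint: the proof of Lemma B.13 uses the update given here.

## 4 THEORETICAL GUARANTEES

We state the non-convex result here. Its complete proof is in Appendices A.1 and A.2.

**Definition 1** (Layer-wise contraction). We call $S$ *layer-wise contracting* with constants $c^{(\ell)}\ge1$ if it acts on each layer $\ell$ by a possibly randomized map $S^{(\ell)}$ such that
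$$\mathbb E\|v-S^{(\ell)}(v)\|^2\le\big(1-1/c^{(\ell)}\big)\|v\|^2\quad\text{for every }v.$$

**Assumption 2** (Gradients). For all $t$ and $\ell$, we have $\mathbb E[G_t\mid\mathcal F_t]=\nabla f(x_t)$ and $\mathbb E\|G_t^{(\ell)}\|^2\le M^{(\ell)}$.

**Assumption 3** (Aggregation). One of the following holds for all $t$ and $\ell$:

(a) $\mathbb E\|S^{(\ell)}(g_t^{(\ell)})-s_t^{(\ell)}\|^2\le\xi^2\,\mathbb E\|\alpha_tG_t^{(\ell)}\|^2$, for a constant $\xi>0$;

(b) $\mathbb E\|g_t^{(\ell)}-s_t^{(\ell)}\|^2\le\mathbb E\|g_t^{(\ell)}-S^{(\ell)}(g_t^{(\ell)})\|^2$, in which case we put $\xi=0$.

Cases (a) and (b) are Assumptions 3 and B.6 of Duric et al., which we need only in total expectation. Their submission prints both without squares but uses the squared forms in its proofs, and the arXiv version states Assumption 3 with squares. For deterministic operators, the unsquared assumptions imply ours. For randomized operators, the theorem is false without the squares (Appendix B).

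For $k=0,1,2$, abbreviate
$$V_k:=\sum_{\ell=1}^L\big(c^{(\ell)}\big)^kM^{(\ell)}.$$

**Theorem 4** (Smooth non-convex objectives, arbitrary learning rates). *Let $f:\mathbb R^d\to\mathbb R$ have a $\beta$-Lipschitz gradient and a global minimizer $x^*$. Let $S$ be layer-wise contracting, and let Assumptions 2 and 3 hold. Then for every $T\ge1$, with all sums over $0\le t<T$,*

$$\frac{\sum_t\alpha_t\mathbb E\|\nabla f(x_t)\|^2}{\sum_t\alpha_t}\le\frac{4(f(x_0)-f(x^*))}{3\sum_t\alpha_t}+\frac{2\beta V_0\sum_t\alpha_t^2}{3\sum_t\alpha_t}+\frac{\tilde B\beta^2V_2\sum_t\alpha_t^3}{3\sum_t\alpha_t},\tag{2}$$

*where $\tilde B=16(1+\xi)^2$.*

Theorem 4 applies to every layer-wise contracting profile, including those selected by GenComp. It contains the theorem of Duric et al., as the following comparison shows. Here $c_{\max}=\max_\ell c^{(\ell)}$.

| | Duric et al. (2027) | Theorem 4 |
|---|---|---|
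| $\tilde B$ in case (a) | $16(6\xi^2+7)$ | $16(1+\xi)^2\le16(2\xi^2+2)$ |
| $\tilde B$ in case (b) | $32$ | $16$ |
| Learning rates | $\alpha_t^2/\alpha_{t+1}^2\le4/(4-1/c_{\max})$ | any positive sequence |

In particular, *step decay is now covered*: multiplying the learning rate by $0.2$ gives $\alpha_t^2/\alpha_{t+1}^2=25$, while the earlier condition allows at most $4/3$. A per-step bound $\mathbb E\|m_t\|^2=O(\alpha_t^2)$ cannot hold uniformly over schedules. For example, $S(v)=v/2$ gives $m_1=\alpha_0G_0/2$ however small $\alpha_1$ is.

## 5 LIMITATIONS AND CONCLUSION

We keep the bounded second moments and the aggregation assumptions of the original theorem. Like that theorem, our result concerns plain SGD with error feedback. It does not cover momentum or adaptive optimizers, and it does not identify a best compression profile.

Within this setting, bounding the feedback terms as one sequence replaces two error lemmas and an induction by the triangle and Hölder inequalities. It also shows that the learning rate condition was needed only by the earlier method of proof.

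## REFERENCES

Dan Alistarh, Torsten Hoefler, Mikael Johansson, Nikola Konstantinov, Sarit Khirirat, and Cedric Renggli. The Convergence of Sparsified Gradient Methods. In *NeurIPS*, 2018.

Adrian Duric, Preben Nicholai Castberg, Oskar Høgberg Simensen, Ola Karlstad, Kristoffer Knutsen Wickstrøm, Christina Runkel, and Ali Ramezani-Kebrya. Layer-wise Adaptive Gradient Compression with Generalized Error Estimation. *arXiv:2612.40589*, 2027.

Sai Praneeth Karimireddy, Quentin Rebjock, Sebastian U. Stich, and Martin Jaggi. Error Feedback Fixes SignSGD and other Gradient Compression Schemes. In *ICML*, 2019.

Horia Mania, Xinghao Pan, Dimitris Papailiopoulos, Benjamin Recht, Kannan Ramchandran, and Michael I. Jordan. Perturbed Iterate Analysis for Asynchronous Stochastic Optimization. *SIAM Journal on Optimization*, 27(4), 2017.

Alireza Moayedikia. Dimension-Free Buffer Bounds for Compressed-Momentum Error Feedback. *arXiv:2611.25463*, 2026.

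Angelia Nedić, Alex Olshevsky, and Wei Shi. Achieving Geometric Convergence for Distributed Optimization over Time-Varying Graphs. *SIAM Journal on Optimization*, 27(4), 2017.

Tran Thi Phuong and Le Trieu Phong. Communication-Efficient Distributed SGD with Error-Feedback, Revisited. *International Journal of Computational Intelligence Systems*, 14(1):1373–1387, 2021.

Frank Seide, Hao Fu, Jasha Droppo, Gang Li, and Dong Yu. 1-Bit Stochastic Gradient Descent and its Application to Data-Parallel Distributed Training of Speech DNNs. In *Interspeech*, 2014.

Shaohuai Shi, Zhenheng Tang, Qiang Wang, Kaiyong Zhao, and Xiaowen Chu. Layer-wise Adaptive Gradient Sparsification for Distributed Deep Learning with Convergence Guarantees. In *ECAI*, 2020.

Sebastian U. Stich, Jean-Baptiste Cordonnier, and Martin Jaggi. Sparsified SGD with Memory. In *NeurIPS*, 2018.

Sebastian U. Stich and Sai Praneeth Karimireddy. The Error-Feedback Framework: Better Rates for SGD with Delayed Gradients and Compressed Updates. *JMLR*, 21(237):1–36, 2020.

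## A PROOF OF CONVERGENCE WITH LAYER-WISE ERROR FEEDBACK

### A.1 PRELIMINARIES

For a random vector $u$, let $\|u\|_{L^2}=(\mathbb E\|u\|^2)^{1/2}$.

**Lemma A.1.** *Let $S$ be layer-wise contracting and let Assumptions 2 and 3 hold. Fix a layer $\ell$, and write $c=c^{(\ell)}$, $M=M^{(\ell)}$ and $r_t=\|m_t^{(\ell)}\|_{L^2}$. Then $r_0=0$ and*

$$r_{t+1}\le\Big(1-\frac1{2c}\Big)r_t+(1+\xi)\sqrt M\,\alpha_t.\tag{3}$$

*Proof.* Omitting the layer index,

$$\begin{aligned}r_{t+1}=\|g_t-s_t\|_{L^2}&\le\|g_t-S(g_t)\|_{L^2}+\xi\sqrt M\,\alpha_t\\&\le\Big(1-\frac1{2c}\Big)\|g_t\|_{L^2}+\xi\sqrt M\,\alpha_t.\end{aligned}$$

The first inequality follows from the triangle inequality in case (a), and is the assumption itself in case (b). The second is Definition 1, applied conditionally on $g_t$, together with $\sqrt{1-1/c}\le1-1/(2c)$. Finally, $\|g_t\|_{L^2}\le r_t+\sqrt M\alpha_t$ by (1). □

We also use the standard auxiliary sequence $y_t:=x_t-m_t$. By (1),

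$$y_0=x_0,\qquad y_{t+1}=x_t-g_t=y_t-\alpha_tG_t.\tag{4}$$

By (3) and (4), the vectors $m_t$, $y_t$ and $x_t$ are square integrable, so the expectations below are finite.

### A.2 PROOF OF THEOREM 4

**Feedback.** Fix a layer as in Lemma A.1. Put $r=(r_0,\dots,r_{T-1})$ and $\alpha=(\alpha_0,\dots,\alpha_{T-1})$, and let $\|\cdot\|_3$ be the usual 3-norm on $\mathbb R^T$. Using first $r_0=0$, and then (3) with the triangle inequality,

$$\|r\|_3\le\|(r_1,\dots,r_T)\|_3\le\Big(1-\frac1{2c}\Big)\|r\|_3+(1+\xi)\sqrt M\,\|\alpha\|_3.$$

Thus $\|r\|_3\le2(1+\xi)c\sqrt M\,\|\alpha\|_3$. Hölder's inequality gives $\sum_t\alpha_tr_t^2\le\|\alpha\|_3\|r\|_3^2$. Adding over the layers,

$$\sum_t\alpha_t\mathbb E\|m_t\|^2\le4(1+\xi)^2V_2\sum_t\alpha_t^3.\tag{5}$$

**Descent.** Smoothness gives $f(y+h)\le f(y)+\langle\nabla f(y),h\rangle+\frac\beta2\|h\|^2$. Apply this to (4). Since $y_t$ is $\mathcal F_t$-measurable, Assumption 2 yields

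$$\alpha_t\mathbb E\langle\nabla f(x_t),\nabla f(y_t)\rangle\le\mathbb Ef(y_t)-\mathbb Ef(y_{t+1})+\frac\beta2V_0\alpha_t^2.$$

For $u=\nabla f(x_t)$ and $v=\nabla f(y_t)$ we have $\|u-v\|\le\beta\|m_t\|$, so

$$\langle u,v\rangle=\tfrac34\|u\|^2-\|u-v\|^2+\|v-\tfrac12u\|^2\ge\tfrac34\|\nabla f(x_t)\|^2-\beta^2\|m_t\|^2.$$

Combine the last two displays, sum over $t<T$, and use $f(y_T)\ge f(x^*)$:

$$\frac34\sum_t\alpha_t\mathbb E\|\nabla f(x_t)\|^2\le f(x_0)-f(x^*)+\frac\beta2V_0\sum_t\alpha_t^2+\beta^2\sum_t\alpha_t\mathbb E\|m_t\|^2.$$

Inserting (5) and dividing by $\frac34\sum_t\alpha_t$ gives (2). □

### A.3 STRONGLY CONVEX OBJECTIVES

Lemma A.1 also gives the other convergence theorem of Duric et al. Here $f$ need not be smooth, and $\nabla f(x_t)$ in Assumption 2 may be any subgradient. The weighted averaging argument is that of Stich et al. (2018), as adapted by Duric et al.

**Theorem A.2.** *Let $f$ be $\mu$-strongly convex with minimizer $x^*$, let $S$ be layer-wise contracting, and let Assumptions 2 and 3 hold. Take $\alpha_t=8/(\mu(t+a))$ with $a\ge8c_{\max}$. Put $W_T=\sum_{t<T}(t+a)^2$ and $\bar x_T=W_T^{-1}\sum_{t<T}(t+a)^2x_t$. Then*

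$$\mathbb Ef(\bar x_T)-f(x^*)\le\frac{a^3V_0}{16\mu W_T}+\frac{4T(T+2a)}{\mu W_T}\Big(\frac B2V_1+\frac12V_0\Big)+\frac{CT}{\mu W_T}V_2,$$

*where $B=\frac{16}3(1+\xi)$ and $C=\frac{2048}9(1+\xi)^2$.*

Their Theorem B.7 has $4$ in place of $16$ in the first denominator. Its constants $(B,C)$ are $(24\xi^2+29,\ 768\xi^2+896)$ in case (a) and $(9,256)$ in case (b). Ours are smaller in both cases.

*Proof.* Let $\kappa=\frac83(1+\xi)$. In each layer, $r_t\le\kappa c\sqrt M\alpha_t$. This holds at $t=0$, and if it holds at $t$, then (3) gives

$$r_{t+1}\le\Big(1-\frac1{2c}+\frac3{8c}\Big)\kappa c\sqrt M\,\alpha_t\le\kappa c\sqrt M\,\alpha_{t+1},$$

because $\alpha_{t+1}/\alpha_t=1-1/(t+a+1)\ge1-1/(8c)$. Applying Cauchy–Schwarz in each layer and adding, we obtain

$$\mathbb E\langle G_t,m_t\rangle\le\kappa V_1\alpha_t,\qquad\mathbb E\|m_t\|^2\le\kappa^2V_2\alpha_t^2.$$

Let $D_t=\mathbb E\|y_t-x^*\|^2$. From (4) and $x_t=y_t+m_t$,

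$$\mathbb E\langle G_t,y_t-x^*\rangle\le\frac{D_t-D_{t+1}}{2\alpha_t}+\frac{\alpha_t}2V_0,\qquad\mathbb E\|x_t-x^*\|^2\ge\frac12D_t-\mathbb E\|m_t\|^2.$$

Write $n=t+a$. Strong convexity, unbiasedness and these four estimates give

$$\begin{aligned}\mathbb Ef(x_t)-f(x^*)&\le\mathbb E\langle G_t,y_t-x^*\rangle+\mathbb E\langle G_t,m_t\rangle-\frac\mu2\mathbb E\|x_t-x^*\|^2\\&\le\frac\mu{16}\big((n-4)D_t-nD_{t+1}\big)+\frac8{\mu n}\Big(\kappa V_1+\frac12V_0\Big)+\frac{32\kappa^2}{\mu n^2}V_2.\end{aligned}$$

Multiply by $n^2$ and sum over $t<T$. Since $n^2(n-4)\le(n-1)^3$, the terms in $D_t$ telescope to at most $\mu a^3D_0/16$. Strong convexity and Jensen's inequality give $\mu^2D_0\le\|\nabla f(x_0)\|^2\le V_0$. Also, $\sum_{t<T}(t+a)\le T(T+2a)/2$. Dividing by $W_T$ and using the convexity of $f$ proves the claim with $B=2\kappa$ and $C=32\kappa^2$. □

## B FIRST-MOMENT AGGREGATION ASSUMPTIONS

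This appendix is not used in the proofs above. It shows why Assumption 3 is stated with squares. Let $\mathbb E_S$ denote expectation over the compression randomness of the current step. For one layer, the unsquared conditions are

$$\mathbb E_S\|S(g_t)-s_t\|\le\xi\|\alpha_tG_t\|,\qquad\mathbb E_S\|g_t-s_t\|\le\mathbb E_S\|g_t-S(g_t)\|.\tag{6}$$

**Proposition B.1.** *There is an instance with a smooth objective, a randomized contracting operator and a constant learning rate that satisfies Assumption 2 and both conditions in (6), with $\xi=1$, at every step, but violates (2) even with $\tilde B=16(6\xi^2+7)=208$.*

*Proof.* Take $d=L=1$, $P=2$, $f(x)=x^2/2$, $x_0=1$, $\alpha_t=\alpha=1/100$ and $R=20000$. At $x\ne1$, both nodes return the gradient $x$. At $x=1$, they return $4R/\alpha$ and $2-4R/\alpha$ in uniformly random order. Each node is then unbiased, and $G_t=x_t$.

Let $S$ be the identity except at two inputs. Set $S(\alpha)=\alpha/2$. Let $S(4R)$ equal $2R$ with probability $\alpha/(2R)$, and $4R$ otherwise. Since $|v-S(v)|\le|v|/2$ always, $S$ is contracting with $c=4/3$.

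At step $0$, the node inputs are $4R$ and $2\alpha-4R$, and $g_0=\alpha$. Hence $m_1=R$ with probability $\alpha/(2R)$, and $m_1=0$ otherwise. Therefore
$$\mathbb E_S|g_0-s_0|=\alpha/2=|g_0-S(g_0)|.$$
This is the second condition in (6), and the first follows by the triangle inequality.

Next, $x_1=1-\alpha+m_1$, and there are two cases.

- If $m_1=0$, then $x_t=(1-\alpha)^t$ for all $t$, and all later inputs lie in $(0,\alpha)$.
- If $m_1=R$, the inputs at step $1$ are $2R+\alpha x_1$ and $\alpha x_1$. They and their mean lie in $(\alpha,4R)$. Both feedback terms then vanish, and $x_2=(1-\alpha)^2-\alpha R<0$. For $t\ge2$ we have $x_t=(1-\alpha)^{t-2}x_2$, and all inputs are negative.

In both cases $S$ acts as the identity for $t\ge1$, so the left sides in (6) vanish. Moreover, $|x_t|\le x_1$ for $t\ge1$. Thus Assumption 2 holds with $M:=\mathbb Ex_1^2\ge\alpha R/2=100$.

For $T=2$, the left side of (2) is $(1+M)/2$. The right side is

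$$\frac1{3\alpha}+\frac{2\alpha}3M+\frac{208}3\cdot\frac{16}9\alpha^2M<34+\frac M{50}<\frac M2.\qquad\square$$
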